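# Confidence Intervals for Network-Assisted Regression: Exact Rates and the Impossibility of Estimating Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal prediction gives valid prediction sets for data linked by a network, but not confidence intervals for means, risks or regression coefficients. We determine how short such intervals can be. Suppose that a network on $n$ nodes comes from an arbitrary graphon with expected degrees at most $d$, and that responses and network covariates are arbitrary functions of $r$-hop neighborhoods. We construct intervals of length $O(\sqrt{d^r/n})$ with finite-sample validity. We then show that every valid interval has length of this order even when the responses are in fact independent and identically distributed. The reason is that selection of friends and influence from friends can cancel in the observed data while multiplying the variance of a sample mean by a factor of order $d^r$. Standard errors therefore cannot be estimated from one network in this model. The same phenomenon occurs in the linear spatial autoregressive model.

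## 1 Introduction

When individuals are linked by a network, a response $Y$ is often regressed on both conventional covariates $X$ and network covariates $\hat Z$, such as degrees or neighborhood averages. Lunde, Levina and Zhu (2023) showed that conformal prediction remains valid in this situation, because relabeling the nodes does not change the distribution of the data. Their result allows the network to depend on unobserved traits, and it allows each response to depend on other nodes. They left open the construction of confidence intervals for parameters defined by expectations.

Exchangeability cannot settle this question, since it does not even imply a law of large numbers. The usual approach is to assume that dependence is local in the network, and to estimate a standard error from the correlations between nearby nodes. If those correlations vanish, one recovers the familiar interval of length $O(n^{-1/2})$. This raises two questions. How much information does one network carry when nothing but locality is assumed? And can the data tell us when the dependence is weaker than the worst case?

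Our first contribution answers the first question. If expected degrees are at most $d$, then the average $\hat\theta$ of any bounded function of $r$-hop neighborhoods satisfies
$$\operatorname{Var}(\hat\theta)\le C_r\,d^r/n .$$
Counting overlapping neighborhoods only gives $d^{2r}/n$. The bound requires no smoothness of the function or the graphon, and it yields shrinking finite-sample confidence sets whenever $d^r=o(n)$.

Our second and main contribution is a negative answer to the second question. Take any model with i.i.d. binary responses in which the edge probabilities and the noise are bounded below. We construct a model with $r$-hop peer effects that generates nearly the same data in total variation, but in which $\hat\theta$ has error of order $\sqrt{d^r/n}$. Hence every valid interval must have the worst-case length on i.i.d. data. Conversely, a method that returns a root-$n$ interval on i.i.d. data has coverage close to zero somewhere in the model, already when $d$ is a large constant.

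Section 2 reviews related work, and Section 3 gives the models and the procedure. Section 4 states the main results. Section 5 treats spatial autoregression, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Prediction and Inference with Network Data

The results of Lunde, Levina and Zhu (2023) have been extended to non-uniform sampling (Lunde, 2023), dyadic responses (Lunde et al., 2026) and approximately conditional coverage (Shen and Yu, 2026). These papers concern prediction sets. For regression parameters, Le and Li (2022) and Li, Chakraborty and Lunde (2025) give asymptotic theory for particular network features, such as eigenvectors and subgraph counts. Keriven and Viegas (2026) bound the deviation of an empirical risk under bounded-difference conditions.

Standard errors that account for network dependence are developed by Kojevnikov, Marmer and Song (2021) and Ogburn et al. (2024). These methods condition on the network and assume that dependence then decays with graph distance. Leung and Moon (2019) prove central limit theorems that include the randomness of the network. Our lower bound does not contradict these results. It shows that the assumptions behind estimated standard errors do not follow from locality of peer effects, and that their failure can be undetectable.

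For a fixed graph with independent node variables, the rate $d^r/n$ follows from the inequality of Finner (1992). Li and Wager (2022) find the variance $d/n$ for an estimator of indirect effects under smooth one-hop interference. Here the neighborhoods are random and depend on the variables they contain, and the network Efron–Stein inequality of Lin, Lunde and Sarkar (2020) gives only $d^{2r}/n$. Our proof combines vertex exposure with an exploration argument in the style of O'Donnell and Servedio (2007) and Schramm and Steif (2010).

### 2.2 Impossibility Results

Manski (1993) and Shalizi and Thomas (2011) showed that peer influence can be confounded with correlated traits. Those results concern the interpretation of dependence that is observed. In ours, no dependence is observed, and the parameter may be as simple as a mean. Limits on the adaptation of confidence intervals are known in nonparametric estimation (Low, 1997), and Kojevnikov and Song (2023) give impossibility results for variance estimation with large clusters. We know of no earlier result of this kind for local dependence on a sparse network.

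Our construction hides latent structure below its detection threshold, as in Mossel, Neeman and Sly (2015), using a conditioned second moment argument as in Banks et al. (2016). The precision matrix that appears in it is a multiple of the Bethe Hessian of Saade, Krzakala and Zdeborová (2014).

## 3 Problem Setup and a Confidence Procedure

### 3.1 Models with Neighborhood Effects

Each node $i\in[n]$ has an attribute $U_i$ in a standard Borel space, and the attributes are i.i.d. The attribute includes the recorded covariates $X_i$, and may include a latent position, unrecorded covariates and noise. For independent uniform variables $\eta_{ij}=\eta_{ji}$ on $[0,1]$ and a symmetric function $W$ with values in $[0,1]$, let
$$A_{ij}=\mathbb 1\{\eta_{ij}\le W(U_i,U_j)\},\qquad A_{ii}=0 .$$
We observe $A$ and $(X_i,Y_i)_{i\le n}$. All parts of the model may depend on $n$.

**Assumption 1.** For a known $d\in[1,n]$ and every $u$, we have $n\,\mathbb E\,W(u,U_1)\le d$.

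This allows block models, random dot product graphs and geometric graphs with many triangles. Some such bound is needed. A type of probability $1/n$ that is adjacent to everyone could control all responses, yet be absent from the sample with probability about $1/e$.

Let $\mathcal B_i$ be the subgraph induced by the nodes within distance $r\ge1$ of $i$. It is rooted at $i$, and carries the attributes $U_j$ of its nodes and the variables $\eta_{jk}$ of its edges, which act as unrecorded tie strengths. Variables $\phi_1,\dots,\phi_n$ are *$r$-local* if $\phi_i=\phi(\mathcal B_i)$ for a measurable $\phi$ that does not use node labels.

**Setting 1 (Independent Triplets).** $U_i=(Y_i,X_i,\xi_i)$, and $W$ depends only on the latent positions $\xi_i$.

**Setting 2 (Neighborhood Effects of Range $r$).** The responses $Y_i$ are $r$-local.

Let $\mathcal P(r,d)$ be the class of distributions in Setting 2 that satisfy Assumption 1. Setting 1 is the first setting of Lunde, Levina and Zhu (2023), and is a special case of Setting 2. Setting 2 contains their regression with neighborhood effects when the attributes are i.i.d. and the effects are exogenous and of range $r$. Unlike theirs, it lets unrecorded traits of neighbors act directly on a response. Section 5 considers their endogenous effects.

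### 3.2 Network Covariates and Parameters

We allow any $r$-local network covariates $\hat Z_i$ computed from the observed data. Examples are degrees, rooted subgraph counts, $k$-hop averages for $k\le r$, and message-passing networks with receptive field $r$. The parameter and its estimate are
$$\theta=\mathbb E\,\phi_1,\qquad \hat\theta=\frac1n\sum_{i=1}^n\phi_i,\qquad \phi_i=\ell(Y_i,X_i,\hat Z_i)\in[0,1].$$
This covers means and the risk of a given prediction rule. Regression coefficients are handled through their estimating equations.

### 3.3 The Confidence Interval

Let $q$ be the least positive integer with $2^q\ge16(d+qr+1)^{2r}$, and put
$$L=(d+qr+1)^r .$$
For fixed $r$ we have $L\le C_rd^r$, and $L/d^r\to1$ as $d\to\infty$. The interval is
$$\hat C=\hat\theta\pm\sqrt{10rL/(\alpha n)} .\tag{1}$$
Throughout, $\delta=\min\{1,\sqrt{d^r/n}\}$.

## 4 Main Results: The Length of Valid Confidence Intervals

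### 4.1 Finite-Sample Validity

**Theorem 1 (Variance of Network Averages).** *Under Assumption 1, any $r$-local variables $\phi_i\in[0,1]$ satisfy*
$$\operatorname{Var}(\hat\theta)\le\frac{36\,rL\operatorname{Var}(\phi_1)+1}{n}\le\frac{10\,rL}{n}.$$
*In particular, the interval (1) has coverage at least $1-\alpha$ on $\mathcal P(r,d)$, for every $n$.*

**Corollary 1 (Regression Coefficients).** *Suppose that $Y_i\in[-1,1]$ and $V_i=(X_i,\hat Z_i)\in[-1,1]^k$, and let $\beta^*$ minimize $\mathbb E(Y_1-V_1^\top b)^2$. On $\mathcal P(r,d)$, the set*
$$\Big\{b:\ \Big\|\frac1n\sum_iV_i(Y_i-V_i^\top b)\Big\|_2\le2(1+\|b\|_1)\sqrt{\frac{10krL}{\alpha n}}\Big\}$$
*contains $\beta^*$ with probability at least $1-\alpha$. If $k,r,\alpha$ are fixed, $d^r/n\to0$ and the eigenvalues of $\mathbb EV_1V_1^\top$ are bounded below, its diameter is $O_P(\delta)$.*

**Remark 1.** If $\phi_1$ is only within $L^2$ distance $\epsilon$ of a bounded $r$-local variable, the standard deviation of $\hat\theta$ increases by at most $\epsilon$. Thus Theorem 1 also applies to equivariant statistics whose dependence on distant nodes decays.

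### 4.2 Standard Errors Cannot Be Estimated

The length of (1) does not depend on the data, which seems wasteful. We now show that this cannot be avoided.

Fix $\varepsilon\in(0,1/4)$. Take any distribution in Setting 1 with $Y\in\{0,1\}$ that satisfies Assumption 1, and any function $\psi$, such that:

(a) $W\ge\varepsilon d/n$;

(b) $P(Y=1\mid X,\xi)=\Phi(\mu(X,\xi))$ with $|\mu|\le1/\varepsilon$, where $\Phi$ is the standard normal distribution function;

(c) $|\psi|\le1$ and $\mathbb E|\psi(X)|\ge\varepsilon$.

The parameter is $\theta=\mathbb E[\psi(X_1)Y_1]$, and $\hat\theta$ is its sample version. It is the mean response when $\psi=1$. For a fixed law of bounded $X$, any population least squares coefficient of $Y$ on $X$ has this form up to scale.

Let $P_t$ be obtained by replacing $\mu$ with $\mu+t\operatorname{sign}\psi(X)$, where $\operatorname{sign}0=1$. Under each $P_t$ the pairs $(X_i,Y_i)$ are i.i.d. The simplest case is an Erdős–Rényi graph with unrelated coin tosses as responses.

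**Theorem 2 (Undetectable Dependence).** *There are $c>0$ and $d_0$, depending only on $r$ and $\varepsilon$, with the following property. Whenever $d_0\le d\le n$ and (a)–(c) hold, there are distributions $Q_t\in\mathcal P(r,d)$, with the same law of $X$ as $P_t$, such that for $t$ uniform on $[-1,1]$:*

*(i) the laws of the observed data under the mixtures $\bar P$ of the $P_t$ and $\bar Q$ of the $Q_t$ are within $\varepsilon$ in total variation;*

*(ii) $\bar Q\big(|\hat\theta-\theta(Q_t)|\le c\delta\big)\le\varepsilon$.*

**Corollary 2 (No Adaptation).** *In the situation of Theorem 2, the following hold for any interval $\hat C$, possibly randomized.*

*(i) If $\hat C$ has coverage at least $1-\alpha$ on $\mathcal P(r,d)$, then*
$$\bar P\big(\operatorname{length}(\hat C)\ge c\delta/2\big)\ge1-2\alpha-3\varepsilon .$$

*(ii) If $\bar P\big(\hat C\subseteq[\hat\theta-c\delta,\hat\theta+c\delta]\big)\ge1-\varepsilon$, then $\hat C$ has coverage at most $3\varepsilon$ under some $Q_t$.*

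For $\alpha<1/2$, the optimal length is therefore of order $\delta$, both in the worst case and along each of these i.i.d. families. In particular, shrinking intervals exist if and only if $d^r=o(n)$. Part (ii) applies to any method that gives root-$n$ intervals around $\hat\theta$ on i.i.d. data, whether it uses a sandwich formula, network-robust covariances or resampling.

Here is an informal explanation for $r=1$. Give each node two unrecorded standard normal traits $\sigma_i,\tau_i$. Let the edge probabilities be about $p\{1+\lambda(\sigma_i\tau_j+\tau_i\sigma_j)\}$, where $p=d/n$. Given $A$ and $\tau$, the $\sigma_i$ are nearly independent normals with means $\lambda\sum_j(A_{ij}-p)\tau_j$. The term $-p$ records the information in the *absent* edges. Now let friends influence the response through
$$\sigma_i-\lambda\sum_jA_{ij}\tau_j\ \approx\ \text{white noise}-\lambda d\,\bar\tau .$$
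Influence cancels selection along every edge, but cannot cancel the contribution of absent edges. What remains is a common shift, which looks like a change in the parameter. When $\lambda$ is a small multiple of $d^{-1/2}$, the traits cannot be detected in the graph, and the shift has order $\sqrt{d/n}$.

For larger $r$, a polynomial filter multiplies the shift by about $\sqrt d$ per hop while keeping the noise white. The precise statement is as follows.

**Proposition 1.** *For all $r\ge1$ and $\varepsilon>0$ there are $c>0$ and $d_0$ such that, for $d_0\le d\le n$ and $p=d/n$, one can construct on a common probability space:*

- *i.i.d. attributes $U_i$, and counts $M_{ij}=M_{ji}$ that are conditionally independent Poisson with means $p\,w(U_i,U_j)$, where $\mathbb E\,w(u,U_1)=1$ for all $u$;*
- *variables $K_1,\dots,K_n$ that are $r$-local in the graph with edge weights $M$;*
- *i.i.d. Poisson$(p)$ counts $M^*$, a standard normal vector $G$ independent of $M^*$, and a real random variable $a$,*

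*for which*
$$P(M=M^*,\ K=G+a\mathbf 1)\ge1-\varepsilon,\qquad P(|a|>\varepsilon)\le\varepsilon,\qquad \sup_xP(|a-x|\le c\delta)\le\varepsilon .$$

**Remark 2.** The range $r$ cannot be learned from the data. If $d\ge n^{\gamma}$ for some $\gamma>0$, Corollary 2 with $r=\lceil1/\gamma\rceil$ shows that an interval valid for every range does not shrink at all, even on i.i.d. data. Conformal prediction sets are valid on all of these classes at once.

## 5 Example: A Spatial Autoregressive Model

The models $Q_t$ use unrecorded traits of neighbors and carefully chosen filters. In denser graphs, a linear endogenous effect is enough. Let $\tilde Y_i$ be the average response of the neighbors of $i$, with $\tilde Y_i=Y_i$ for isolated nodes. Let $z_i$ be i.i.d. standard normal, put $p=d/n$, and consider
$$Y_i=(1-\beta)\theta+\beta\tilde Y_i+z_i,\qquad \operatorname{logit}P(A_{ij}=1\mid z)=\operatorname{logit}p-\frac{2\beta}{d}z_iz_j .\tag{2}$$
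This model belongs to the second setting of Lunde, Levina and Zhu (2023). The symmetry $z\mapsto-z$ gives $\mathbb EY_i=\theta$.

**Theorem 3 (Undetectable Endogenous Effects).** *Suppose that $d\le n/2$ and $d/\sqrt n\to\infty$. Uniformly in $\beta\in[0,1)$ and $\theta$, the law of $(A,Y)$ in (2) is within $o(1)$ in total variation of the law of*
$$\Big(A,\ G+\Big\{\theta+\frac{\beta}{1-\beta}\bar G\Big\}\mathbf 1\Big),$$
*where $G$ is a standard normal vector independent of $A$.*

The residuals $Y_i-\bar Y$ thus look like those of an i.i.d. sample unrelated to the network. The error of $\bar Y$ is nevertheless larger by the factor $1/(1-\beta)$.

Consider any translation-equivariant method that returns $\bar Y\pm\{1.96+o_P(1)\}/\sqrt n$ for such an i.i.d. sample. Under (2), its limiting coverage is $2\Phi(1.96(1-\beta))-1$. At $\beta=0.7$, the coefficient used in the simulations of Lunde, Levina and Zhu, a nominal 95% interval covers with probability about 0.44.

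## 6 Discussion

Prediction sets for network data require only symmetry. Confidence intervals require a bound on the range of dependence, and under that bound alone the effective sample size is $n/d^r$, even when the data are independent. Shorter intervals must rest on further assumptions, such as exogeneity of the network or a known limit on the strength of peer effects. An absence of residual correlation is not a substitute for them.

Several questions remain. Our bounds match only up to constants depending on $r$, and (1) is conservative. Theorem 1 does not cover global covariates such as spectral embeddings unless they have local approximations. Theorem 3 leaves open the purely endogenous model when $d=O(\sqrt n)$.

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We use four published facts.

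**(F1)** (Gross, 1975, with Pinsker's inequality.) If $\gamma$ is Gaussian with precision matrix at least $I/2$, and $\nu$ has a smooth positive density, then
$$2\,\mathrm{TV}(\nu,\gamma)^2\le \mathrm{KL}(\nu\|\gamma)\le\mathbb E_\nu|\nabla\log(d\nu/d\gamma)|^2 .$$

**(F2)** (Le, Levina and Vershynin, 2017, Theorem 2.1.) Let $A$ have independent edges with probabilities $p_{ij}$, and let $d_1=n\max p_{ij}$. With probability at least $1-1/n$, the following holds. If $A'$ is obtained by deleting all edges at any set of at most $10n/d_1$ nodes, and has maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt{d_1}+\sqrt{d'})$.

**(F3)** (Latała, 2005.) An $n\times n$ matrix with independent centered entries, whose second and fourth moments are at most $m_2$ and $m_4$, has expected operator norm at most $C\{(nm_2)^{1/2}+(n^2m_4)^{1/4}\}$.

**(F4)** (See Janson, 1997.) The orthonormal Hermite polynomials satisfy $h_k'=\sqrt k\,h_{k-1}$, and $\mathbb Eh_k^4\le9^k$ under the standard normal law. For $|\lambda|<1$,
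$$m_\lambda(x,y):=\frac1{\sqrt{1-\lambda^2}}\exp\Big\{\frac{2\lambda xy-\lambda^2(x^2+y^2)}{2(1-\lambda^2)}\Big\}=\sum_{k\ge0}\lambda^kh_k(x)h_k(y).$$

### Proof of Theorem 1

Let $F=\sum_i\phi_i$, $V=\operatorname{Var}F$ and $\sigma^2=\operatorname{Var}\phi_1$. Let $\mathcal F_k$ be generated by $U_j$ and $\eta_{jl}$ for $j,l\le k$. Let $g_k$ and $g_{ki}$ be the martingale increments of $F$ and $\phi_i$ in this filtration. Then
$$V=\sum_k\mathbb Eg_k^2=\sum_{k,i}\mathbb E[g_kg_{ki}],\qquad\sum_{k,i}\mathbb Eg_{ki}^2=n\sigma^2 .$$

*Step 1: Path counts.* Let $T_k$ count the nodes within distance $r$ of $k$ in the graph induced on $[k]$. Let $T_k^+$ count the self-avoiding paths from $k$ of length at most $r$ that visit a node larger than $k$. Put $T_k'=n(n-k)^{-1}\mathbb E[T_k^+\mid\mathcal F_k]$ and $T_n'=0$. Writing $|\mathcal B_k|$ for the number of nodes in $\mathcal B_k$, we claim that
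$$\|T_k\|_q\le\big\||\mathcal B_k|\big\|_q\le L,\qquad\|T_k'\|_q\le rL,\qquad\|g_k\|_q\le2L .\tag{3}$$

Bound $|\mathcal B_k|^q$ by the number of $q$-tuples of paths from $k$ of length at most $r$, and trace these paths in order. A step to a node already visited has at most $qr$ choices. A step to a new node has at most $n$ choices. The steps to new nodes form a tree. Integrating out its leaves one at a time, Assumption 1 gives a factor of at most $d/n$ for each of its edges. The expected number of tuples is therefore at most $\{\sum_{\ell=0}^r(d+qr)^\ell\}^q\le L^q$.

For $T_k'$, take $q$ copies of the graph that are conditionally independent given $\mathcal F_k$, and one path in each copy. In each path, mark a step that lands on a node larger than $k$; there are at most $r$ positions for the mark. That node is new and has at most $n-k$ choices. Each path thus gains a factor $r(n-k)/n$.

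Finally, deleting node $k$ changes $F$ by at most $|\mathcal B_k|$, and the sum computed after the deletion has zero $k$th increment. This proves (3).

*Step 2: Splitting the increment.* Fix $k$, and let $\mathbb E'$ and $P'$ denote conditioning on $\mathcal F_{k-1}$. The rows $\rho_j=(U_j,(\eta_{jl})_{l<k})$, $j\ge k$, are i.i.d. under $P'$. We may write $g_k=g(\rho_k)$ with $\mathbb E'g=0$. Put $\gamma^2=\mathbb E'g^2$.

For $i<k$, let $\mathcal N_i$ be the set of values of $\rho_k$ that put $k$ within distance $r$ of $i$ in the graph on $[k]$. Let $\mathcal N_k$ be the whole space, and let $\mathcal N_i=\emptyset$ for $i>k$. Then $T_k=\sum_i\mathbb 1\{\rho_k\in\mathcal N_i\}$.

Call $i$ *light* if $P'(\mathcal N_i)\le1/2$. For light $i$, set
$$c_i=\mathbb E'[g\mid\mathcal N_i^c],\qquad f_i=(g-c_i)\mathbb 1_{\mathcal N_i^c},$$
and for other $i$ set $f_i=0$. Then $\mathbb E'f_i=0$ and $\mathbb E'f_i^2\le\gamma^2$.

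Since $g$ is centered, Cauchy–Schwarz gives $c_i^2P'(\mathcal N_i^c)\le\gamma^2P'(\mathcal N_i)$. Hence $c_i^2\le\gamma^2$ for light $i$, and for every $i$,
$$\mathbb E'(g-f_i)^2\le\mathbb E'[g^2\mathbb 1_{\mathcal N_i}]+2\gamma^2P'(\mathcal N_i).$$
Write $f_{ki}=f_i(\rho_k)$. Summing and applying Cauchy–Schwarz,
$$\sum_{k,i}\mathbb E[(g_k-f_{ki})g_{ki}]\le\sigma\sqrt n\,\Big(\sum_k\mathbb E\big[g_k^2(T_k+2\mathbb E'T_k)\big]\Big)^{1/2}.\tag{4}$$

*Step 3: Exploring the neighborhood.* Fix $k$ and a light $i$, so that $i\ne k$. Let $J=\{k,\dots,n\}\setminus\{i\}$. The nodes of $J$ are exchangeable under $P'$, so
$$\mathbb E'[f_{ki}g_{ki}]=\mathbb E'[f_{ki}\phi_i]=\frac1{|J|}\,\mathbb E'\Big[(\phi_i-\theta)\sum_{j\in J}f_i(\rho_j)\Big].$$

Explore $\mathcal B_i$ by breadth-first search, first revealing $\rho_i$ if $i>k$. For each node $l$ found at distance less than $r$ and each $j\in J$ not yet found, ask whether $A_{lj}=1$. If so, reveal $\rho_j$. At the end, reveal the remaining edge variables between found nodes. The resulting $\sigma$-field $\mathcal H$ determines $\phi_i$. Put $\zeta_j=\mathbb E'[f_i(\rho_j)\mid\mathcal H]$.

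At every stage, the likelihood of the history factorizes over the rows not yet revealed. These rows therefore remain independent, and a question about $j$ changes the conditional law of no row other than $\rho_j$. The final revelation changes none. So at each stage at most one of the martingales ending in the $\zeta_j$ moves, and which one is known beforehand. It follows that the $\zeta_j$ are orthogonal.

Let $\mathcal E_{ij}=\{j\in\mathcal B_i,\ \rho_j\notin\mathcal N_i\}$. On $\{j\in\mathcal B_i\}$ we have $\zeta_j=f_i(\rho_j)$, so
$$\mathbb E'[\zeta_j^2;\,j\in\mathcal B_i]\le2\,\mathbb E'[g(\rho_j)^2;\mathcal E_{ij}]+2\gamma^2P'(\mathcal E_{ij}).$$

For the complement, let $\mathcal G$ be generated by all variables not involving $j$. Put $S=P(j\notin\mathcal B_i\mid\mathcal G)$ and $\nu=P'(\mathcal N_i^c)\ge1/2$. The event $j\notin\mathcal B_i$ implies $\rho_j\notin\mathcal N_i$, and $f_i$ is centered and supported on $\mathcal N_i^c$. Cauchy–Schwarz gives
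$$\big(\mathbb E[f_i(\rho_j)\mathbb 1\{j\notin\mathcal B_i\}\mid\mathcal G]\big)^2\le\gamma^2S(1-S/\nu).$$
On $\{j\notin\mathcal B_i\}$, the history of the exploration is determined by $\mathcal G$. Jensen's inequality therefore gives
$$\mathbb E'[\zeta_j^2;\,j\notin\mathcal B_i]\le\gamma^2\,\mathbb E'(1-S/\nu)\le2\gamma^2P'(\mathcal E_{ij}).$$

Combining these bounds, with $j=k$ by symmetry,
$$\mathbb E'[f_{ki}g_{ki}]\le|J|^{-1/2}\big\{\mathbb E'(\phi_i-\theta)^2\big\}^{1/2}\big\{2\,\mathbb E'[g_k^2;\mathcal E_{ik}]+4\gamma^2P'(\mathcal E_{ik})\big\}^{1/2}.$$
Now $|J|\ge n-k$ and $\sum_i\mathbb 1_{\mathcal E_{ik}}\le T_k^+$. In particular the right side vanishes for $k=n$. Apply Cauchy–Schwarz over $i$ and then over $k$ to obtain
$$\sum_{k,i}\mathbb E[f_{ki}g_{ki}]\le\sigma\sqrt n\,\Big(\sum_k\mathbb E\big[g_k^2(2T_k'+4\mathbb E'T_k')\big]\Big)^{1/2}.\tag{5}$$

*Step 4: Conclusion.* Let $\Lambda_k=T_k+2\mathbb E'T_k+2T_k'+4\mathbb E'T_k'$. By (3), $\|\Lambda_k\|_q\le9rL$, so $P(\Lambda_k>18rL)\le2^{-q}$. Hölder's inequality and the choice of $q$ give
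$$\mathbb E[g_k^2\Lambda_k]\le18rL\,\mathbb Eg_k^2+(2L)^2(9rL)2^{3-q}\le18rL(\mathbb Eg_k^2+1).$$
Adding (4) and (5) yields $V^2\le36rLn\sigma^2(V+n)$. This implies $V\le36rLn\sigma^2+n$. The remaining claims follow from $\sigma^2\le1/4$ and Chebyshev's inequality. ∎

### Proof of Corollary 1

Each coordinate of $V_i(Y_i-V_i^\top\beta^*)$ is $r$-local, centered and bounded in absolute value by $1+\|\beta^*\|_1$. Theorem 1 and Markov's inequality give coverage.

Theorem 1 also shows that the sample Gram matrix $\hat\Sigma$ is consistent. Every $b$ in the set satisfies $|\hat\Sigma(b-\beta^*)|\le O_P(\delta)(1+|b-\beta^*|)$, uniformly in $b$. This bounds the diameter. ∎

### Proof of Proposition 1

It suffices to take $\varepsilon<1/4$ and prove the claims with a fixed multiple of $\varepsilon$. Constants $C$ and $c_1$, and those implicit in $O(\cdot)$, depend only on $r$ and $\varepsilon$. We first choose $s>0$ small and then $d_0$ large. Put
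$$\lambda=\frac sd\sqrt{\min(d,n^{1/r})},\qquad\kappa=\frac\lambda{1-\lambda^2}.$$
Then $\lambda\sqrt d\le s$, the product $\kappa d$ is large, and $s^r\delta\le(\kappa d)^r/\sqrt n\le2s^r\delta$.

The attribute $U_i$ consists of six independent standard normals: $z_i=(z_i^+,z_i^-)$ and the noise variables $\nu_i^+,\nu_i^-,\nu_i',\nu_i''$. Define
$$w(z,z')=m_\lambda(z^+,z'^+)\,m_{-\lambda}(z^-,z'^-)=1+\sum_{k\ne0}\lambda_kh_k(z)h_k(z').$$
Here $k=(k_+,k_-)$ is a pair of nonnegative integers, $h_k$ is the product Hermite polynomial, $|k|=k_++k_-$ and $|\lambda_k|=\lambda^{|k|}$. Write $w_{ij}=w(z_i,z_j)$.

*Step 1: The graph is close to homogeneous.* Let $\mathbb E_0$ refer to i.i.d. Poisson$(p)$ counts, and let $\ell_z$ be the likelihood ratio of $M$ given $z$. For two configurations $z,z'$,
$$\mathbb E_0[\ell_z\ell_{z'}]=\exp\Big\{p\sum_{i<j}(w_{ij}-1)(w'_{ij}-1)\Big\}.\tag{6}$$
Let $\mathcal Z$ be the event that $\sum_ih_k(z_i)^4\le nB^{2|k|}$ for all $k\ne0$. By (F4) and Markov's inequality, we can fix $B=B(\varepsilon)\ge3$ with $P(\mathcal Z)\ge1-\varepsilon^2$.

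Let $z,z'$ be independent. For $k,l\ne0$, put $\zeta_i=h_k(z_i)h_l(z_i')$ and $S_{kl}=(nB^{|k|+|l|})^{-1/2}\sum_i\zeta_i$. When both configurations lie in $\mathcal Z$, we have $\sum_i\zeta_i^2\le nB^{|k|+|l|}$. The exponent in (6) is then at most
$$\frac d2\sum_{k,l\ne0}(\lambda B)^{|k|+|l|}(S_{kl}^2+1).$$
The weights in this sum have total $\omega\le Cs^2$.

The $\zeta_i$ are i.i.d. with mean zero and variance one. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives $\mathbb Ee^{t\zeta_i-t^2\zeta_i^2/2}\le e^{t^2/2}$. Hence $\mathbb E[e^{tS_{kl}};\,z,z'\in\mathcal Z]\le e^{t^2}$ for every real $t$. Averaging over $t\sim N(0,2\omega)$ gives $\mathbb E[e^{\omega S_{kl}^2};\,z,z'\in\mathcal Z]\le(1-4\omega)^{-1/2}$.

By convexity of the exponential, $\tilde\ell=\mathbb E_z[\ell_z\mathbb 1_{\mathcal Z}]$ satisfies
$$\mathbb E_0\tilde\ell^2\le e^\omega(1-4\omega)^{-1/2}\le1+Cs^2 .$$
Also $\mathbb E_0\tilde\ell\ge1-\varepsilon^2$. The total variation distance between $M$ and i.i.d. counts is thus at most $\{\varepsilon^2+(Cs^2+2\varepsilon^2)^{1/2}\}/2\le\varepsilon$.

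*Step 2: Typical graphs.* Let $D_i=\sum_jM_{ij}$ and $\mathcal V=\{i:D_i\le2d\}$, and let $M_{\mathcal V}$ be the principal submatrix on $\mathcal V$. Put
$$u=(M_{\mathcal V}/d)^{r-1}\mathbf 1,\qquad\mathcal V'=\{i\in\mathcal V:u_i\ge1/2\}.$$
Call $M$ *typical* if
$$n-|\mathcal V'|\le ne^{-c_1d},\qquad\|M_{\mathcal V}-p\mathbf 1\mathbf 1^\top\|\le C\sqrt d .\tag{7}$$

Consider i.i.d. counts. A node lies in $\mathcal V'$ if all nodes within distance $r-1$ of it have $D_j\in[(1-\frac1{2r})d,2d]$. A given degree falls outside this interval with probability exponentially small in $d$. Cauchy–Schwarz, (3) and Markov's inequality give the first part of (7).

For the second part, write $M_{ij}=\mathbb 1\{M_{ij}\ge1\}+(M_{ij}-1)_+$. Apply (F2) to the first matrix, deleting the edges at $\mathcal V^c$. Apply (F3) to the centered upper triangle of the second, whose entries have second and fourth moments $O(p^2)$.

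With suitable constants, (7) holds with probability at least $1-\varepsilon$ for i.i.d. counts. By Step 1, $M$ is typical with probability at least $1-2\varepsilon$.

*Step 3: The latent traits are nearly Gaussian given the graph.* Define the 1-local variables
$$S_i^\pm=(1+\kappa\lambda D_i)z_i^\pm\mp\kappa\sum_jM_{ij}z_j^\pm .$$
Given $M$, the negative log density of $z$ is, up to a constant,
$$\frac{|z|^2}2-\sum_{i<j}M_{ij}\log w_{ij}+p\sum_{i<j}w_{ij}.$$
Its derivative in $z_i^\pm$ is $S_i^\pm\pm\kappa d\,\bar z^\pm+R_i^\pm$, where $\bar z^\pm$ is the average over all nodes and
$$R_i^\pm=p\sum_{j\ne i}\Big(\frac{\partial w_{ij}}{\partial z_i^\pm}\mp\kappa z_j^\pm\Big)\mp\kappa p\,z_i^\pm .$$
Given $z_i$, the summands are independent and centered. By (F4), their second moment is
$$(\kappa-\lambda)^2+\sum_{|k|\ge2}k_\pm\lambda^{2|k|}\le C\lambda^4 .$$
Hence $\mathbb E|R|^2\le C(d^2\lambda^4+np^2\lambda^2)\le Cs^2$.

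Condition on a typical $M$ and on $z_{\mathcal V^c}$. The vector $(S_i^\pm\pm\kappa d\,\bar z^\pm)_{i\in\mathcal V}$ is affine in $z_{\mathcal V}^\pm$, with linear part
$$\Gamma_\pm=\operatorname{diag}(1+\kappa\lambda D_i)\mp\kappa(M_{\mathcal V}-p\mathbf 1\mathbf 1^\top)\succeq I/2 .$$
Consider the Gaussian law whose negative log density has these two affine vectors as its gradient. Under that law, they are independent with distributions $N(0,\Gamma_\pm)$. By (F1), its distance from the true conditional law of $z_{\mathcal V}$ has expectation at most $Cs$ on the typical event.

We can therefore construct vectors $\tilde S^\pm$ that are independent $N(0,\Gamma_\pm)$ given typical $M$, such that outside a further event of probability $Cs$,
$$S_{\mathcal V}^\pm=\tilde S^\pm\mp\kappa d\,\bar z^\pm\mathbf 1 .\tag{8}$$
This coupling does not involve the noise variables.

*Step 4: A filter that preserves white noise.* Define polynomials by
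$$\pi_+(\cos x)=\frac{\sin((r-\frac12)x)}{\sqrt2\,\sin(x/2)},\qquad\pi_-(\cos x)=\frac{\cos((r-\frac12)x)}{\sqrt2\,\cos(x/2)} .$$
They are multiples of the Chebyshev polynomials of the fourth and third kinds. Both have degree $r-1$ and leading coefficient $2^{r-1}/\sqrt2$. The identity
$$(1-y)\pi_+(y)^2+(1+y)\pi_-(y)^2=1\tag{9}$$
holds on $[-1,1]$, and hence for all $y$. On $\mathcal V$, put
$$H=\frac\kappa2M_{\mathcal V},\qquad T_i^\pm=\frac{S_i^\pm+\sqrt{1-\kappa\lambda D_i}\,\nu_i^\pm}{\sqrt2},\qquad F=\pi_+(H)T^++\pi_-(H)T^- .$$
Let $b=\kappa p/2$ and $v_\pm=\pi_\pm(H)\mathbf 1$.

Replace $S^\pm$ by $\tilde S^\pm$ in these definitions. Given $M$, the resulting $\tilde T^\pm$ are independent with covariances $I\mp H\pm b\mathbf 1\mathbf 1^\top$. By (9), the resulting $\tilde F$ is centered Gaussian with covariance
$$I+b(v_+v_+^\top-v_-v_-^\top).$$
For a fresh standard normal $g_-$, the vector $\tilde F+\sqrt b\,g_-v_-$ has covariance $I+bv_+v_+^\top$. It can thus be written as $G'+\sqrt b\,g_+v_+$, where $G'$ and $g_+$ are standard normal given $M$. When (8) holds,
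$$F=G'+a_+v_++a_-v_-,\qquad a_\pm=\mp\Big(\frac{\kappa d\,\bar z^\pm}{\sqrt2}-\sqrt b\,g_\pm\Big).\tag{10}$$

*Step 5: The size and direction of the shift.* By (7), $H=b\mathbf 1\mathbf 1^\top+H_0$ with $\|H_0\|\le C\kappa\sqrt d\le1$. So $H$ has top eigenvalue $\mu\ge\kappa d/4$, and its other eigenvalues are at most $\|H_0\|$ in absolute value.

Let $\rho$ be the component of $\mathbf 1$ orthogonal to the top eigenvector. Projecting the identity $H\mathbf 1=b|\mathcal V|\mathbf 1+H_0\mathbf 1$ gives $b|\mathcal V|\,|\rho|\le2\|H_0\|\sqrt n$. Thus $|\rho|\le C\sqrt{n/d}$. Set
$$\beta_\pm=\frac{\pi_\pm(\mu)}{\mu^{r-1}}\Big(\frac{\kappa d}2\Big)^{r-1}=(\kappa d)^{r-1}\Big\{\frac1{\sqrt2}+O\Big(\frac1{\kappa d}\Big)\Big\}.$$
Then $v_\pm-\beta_\pm u=\{\pi_\pm(H)-\pi_\pm(\mu)\mu^{1-r}H^{r-1}\}\rho$, which has norm at most $C\sqrt{n/d}$.

Outside an event of probability $\varepsilon$, the variables $|g_\pm|$ and $\sqrt n|\bar z^\pm|$ are at most $C$. Then $|a_\pm|\le C\kappa d/\sqrt n$, and (10) becomes
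$$F=G'+a'u+e,\qquad|e|\le Cs,$$
where
$$a'=a_+\beta_++a_-\beta_-=\frac{(\kappa d)^r}{\sqrt n}\Big\{\frac{\sqrt n(\bar z^--\bar z^+)}2+O\big((\kappa d)^{-1/2}\big)\Big\}.\tag{11}$$

*Step 6: Making the shift constant.* Define
$$\sqrt5\,K_i=\begin{cases}F_i/u_i+\sqrt{4-u_i^{-2}}\;\nu_i'+\nu_i'',&i\in\mathcal V',\\[2pt] 2\nu_i'+\nu_i'',&i\notin\mathcal V'.\end{cases}$$
This definition applies to every $M$. It uses degrees, noise and the variables $S_j^\pm$ only at nodes within distance $r-1$ of $i$, so $K_i$ is $r$-local.

On the events above, $\sqrt5K=G''+a'\mathbf 1+e'+\nu''$. Here $G''$ is built from $G'$ and $\nu'$, and is $N(0,4I)$ given $M$. Moreover,
$$|e'|\le2|e|+|a'|\sqrt{n-|\mathcal V'|}\le Cs+Cd^{r/2}e^{-c_1d/2}\le\varepsilon .$$
Condition on everything except $\nu''$. We can couple $\nu''+e'$ with a standard normal vector $\nu'''$, with failure probability at most $|e'|$.

Put $G=(G''+\nu''')/\sqrt5$ and $a=a'/\sqrt5$. For atypical $M$, take a fresh $G$ and $a=0$. Then $G$ is standard normal and independent of $M$. Couple $M$ to $M^*$ by Step 1, using only $M$ and fresh randomness, so that $G$ is also independent of $M^*$. This proves the first claim.

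In (11), the leading term in braces is exactly $N(0,1/2)$, and the prefactor lies in $[s^r\delta,2s^r\delta]$. The second claim follows for small $s$. The third follows with $c=\varepsilon s^r$ for large $d_0$. ∎

### Proof of Theorem 2

Apply Proposition 1 with degree $\varepsilon d$ and error $\varepsilon'=\varepsilon/5$, so that $p=\varepsilon d/n$. This changes $\delta$ by at most a constant factor. Independently, draw $t$, the pairs $(X_i,\xi_i)$, and a graph $A^0$ with edge probabilities $W^0=1-(1-W)e^p$. These are nonnegative by (a). With $s_i=\operatorname{sign}\psi(X_i)$, define $Q_t$ by
$$A_{ij}=\max\big(A_{ij}^0,\mathbb 1\{M_{ij}\ge1\}\big),\qquad Y_i=\mathbb 1\{\mu(X_i,\xi_i)+s_i(t+K_i)>0\}.$$

We check that $Q_t\in\mathcal P(r,d)$. Its edge probability is $1-(1-W^0)e^{-pw}$. By Jensen's inequality, the average of this over the Gaussian attribute of one endpoint is at most $W$, so Assumption 1 holds. The pair $(A_{ij}^0,M_{ij})$ can be generated from one uniform $\eta_{ij}$, with the largest values assigned to $(0,0)$. Then $M_{ij}$ is determined by the marks on the edge and its endpoints, and $Y_i$ is $r$-local.

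Given all variables except $t$, the sum $t+a$ is uniform on a shift of $[-1,1]$. So there is a uniform $t'$ on $[-1,1]$, independent of those variables, with $P(t'\ne t+a)\le2\varepsilon'$. Replace $(M,t,K)$ by $(M^*,t',G)$ in the display. The new data have law $P_{t'}$ given $t'$, and they agree with the original data outside an event of probability $3\varepsilon'$. This proves (i).

Let $m(t)=\theta(P_t)$. By (b) and (c), its derivative $\mathbb E[|\psi|\,\Phi'(\mu+s_1t)]$ is bounded below on $[-1,1]$ by a positive constant depending on $\varepsilon$. Apply Chebyshev's inequality under $P_{t'}$. Outside an event of probability $4\varepsilon'$, we have $t+a\in[-1,1]$ and
$$|\hat\theta-m(t+a)|\le(\varepsilon'n)^{-1/2}.$$
If also $|\hat\theta-\theta(Q_t)|\le c\delta$, then $a$ lies in an interval that depends only on $t$ and has length at most $C\{c\delta+(\varepsilon'n)^{-1/2}\}$.

Now $t$ is independent of $a$, and $n\delta^2\ge d$. For small $c$ and large $d_0$, Proposition 1 bounds the probability of this last event by $\varepsilon'$. This proves (ii). ∎

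### Proof of Corollary 2

For (i), under $\bar Q$ the interval contains a point farther than $c\delta$ from $\hat\theta$ with probability at least $1-\alpha-\varepsilon$. This event is observable, so its $\bar P$-probability is at least $1-\alpha-2\varepsilon$.

Under $\bar P$, validity and Chebyshev's inequality show that the interval contains a point within $c\delta/2$ of $\hat\theta$ with probability at least $1-\alpha-\varepsilon$, after increasing $d_0$ if necessary. On both events its length is at least $c\delta/2$.

For (ii), the stated inclusion has $\bar Q$-probability at least $1-2\varepsilon$. By Theorem 2(ii), the coverage averaged over $t$ is at most $3\varepsilon$. ∎

### Proof of Theorem 3

Let $\kappa=2\beta/d$ and $B=(A-p\mathbf 1\mathbf 1^\top)/d$, and let $D$ be the diagonal matrix of degrees. The edge probabilities satisfy $|W_{ij}-p|\le p(e^{\kappa|z_iz_j|}-1)$.

With probability tending to one, $\max_i|z_i|\le\log n$, and then $W_{ij}=p\{1+O(\log^2n/d)\}$. Chernoff's bound puts all degrees in $[d/2,2d]$ with probability tending to one. A second moment bound and (F2), both conditional on $z$, give
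$$\|dD^{-1}-I\|_F=O_P(\sqrt{n/d}),\qquad\|B\|=O_P(d^{-1/2}).$$

Given $A$, the negative log density of $z$ has gradient $(I+2\beta B)z+R$, where
$$R_i=\kappa\sum_{j\ne i}(p-W_{ij})z_j+\kappa pz_i .$$
Minkowski's inequality gives $\|R_i\|_2\le C/d$, so $\mathbb E|R|^2\le Cn/d^2\to0$. By (F1), we may take $z$ to be $N(0,(I+2\beta B)^{-1})$ given $A$, at a cost of $o(1)$ in total variation.

Let $\tilde A=D^{-1}A$, $u=\mathbf 1/\sqrt n$ and $\Pi=I-uu^\top$. Define $Y^*=(I-\beta uu^\top)(Y-\theta\mathbf 1)$. Since $\tilde Au=u$,
$$z=(I-\beta\tilde A)(Y-\theta\mathbf 1)=(I-\beta\tilde A\Pi)Y^* .$$
Moreover, $\tilde A\Pi-B=(dD^{-1}-I)B\Pi-Buu^\top$ has Frobenius norm $O_P(\sqrt n/d)$. Up to an error of that size, the precision matrix of $Y^*$ is
$$(I-\beta B)(I+2\beta B)(I-\beta B)=I-3\beta^2B^2+2\beta^3B^3 .$$
Since $\|B^2\|_F\le\sqrt n\|B\|^2=O_P(\sqrt n/d)$, the precision matrix is within $o_P(1)$ of $I$ in Frobenius norm. The conditional law of $Y^*$ is thus within $o_P(1)$ of $N(0,I)$ in relative entropy, and hence in total variation. All bounds are uniform in $\beta$ and $\theta$. Finally,
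$$Y=Y^*+\Big\{\theta+\frac\beta{1-\beta}\bar Y^*\Big\}\mathbf 1 .\qquad∎$$
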